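# On the Polynomial-Time Approximability of Finite-Horizon Bayesian Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discounted Bayesian bandit is solved exactly by the Gittins index, but no such solution is known for a finite horizon. The best polynomial-time guarantee has been about one half of the Bayes-optimal reward OPT, and the linear program behind it cannot certify more. In this paper, we give a policy with expected reward at least $(1-\epsilon)\mathrm{OPT}-C_\epsilon$ for every $\epsilon>0$. The constant $C_\epsilon$ does not depend on the horizon, the number of arms or the priors. The running time is $C_\epsilon$ times a fixed polynomial in the size of the arms' posterior state spaces. The result holds for arbitrary independent priors and rewards in $[0,1]$, and the benchmark is the best fully adaptive policy.

## 1 Introduction

In a Bayesian bandit, a learner has $T$ pulls to divide among $K$ arms whose reward distributions are drawn from known independent priors. The problem goes back to Bradt, Johnson and Karlin (1956). Dynamic programming gives an optimal policy, but its state space is exponential in $K$.

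With geometric discounting, an index policy is optimal (Gittins and Jones, 1974). With a finite horizon this fails, and the known polynomial-time guarantees are constant factors. To our knowledge the best is $1/2-\epsilon$ (Guha and Munagala, 2013). It is proved against a relaxation that enforces the horizon only in expectation, and this relaxation can be loose by a factor of two. It has remained open whether a ratio close to one is achievable.

In this paper, we show that it is, up to an additive constant. In other words, the problem has an asymptotic polynomial-time approximation scheme. We first arrange that the arms interact only through elapsed time and the best mean found so far, and that no single remaining arm is likely to change that mean. The payoff then depends on a vector of statistics whose dimension depends only on $\epsilon$. We show that even an adaptive policy produces a vector close to a polytope generated by policies that treat the arms independently. Linear programming can search this polytope.

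## 2 Related Works

### 2.1 Index Policies and Regret Bounds

Finite-horizon versions of the Gittins index have been studied through regret (Lattimore, 2016; Kaufmann, 2018). See Scully and Terenin (2025) for a survey of index methods. Regret compares the learner with an oracle that knows the means. General bounds of order $\sqrt{KT}$ are vacuous when $K\ge T$, and then the oracle can earn far more than any policy. We compare with the best policy and do not restrict $K$.

### 2.2 Approximation Algorithms for Bandits

Guha and Munagala (2007), Goel, Khanna and Null (2009), and Farias and Madan (2011) obtained constant factors for Bayesian bandit problems with a budget or a horizon. Gupta et al. (2011) and Ma (2018) obtained constant factors without the martingale property of posterior means. The usual benchmark is the relaxation of Whittle (1988). Appendix A recalls why it cannot certify a ratio above $1/2$, even when OPT is proportional to $T$.

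### 2.3 Approximation Schemes for Adaptive Problems

Approximation schemes are known for several stochastic knapsack and probing problems, in some cases with extra capacity (Bhalgat, Goel and Khanna, 2011; Li and Yuan, 2013; Fu, Li and Xu, 2018; Segev and Singla, 2021). From this work we take the ideas of grouping actions into blocks with a small probability of a state change, and of enumerating rounded additive statistics on a tree of constant size.

In those problems an item is used once. A bandit arm can be paused and resumed, so all $K$ posteriors remain part of the state. Our proof handles this with forced completions and a concentration argument.

## 3 Problem Setup

Arm $i$ has a hidden parameter, and $\theta_i$ is its mean reward given that parameter. Let $S_{i,k}$ be its posterior after $k$ observations, and let $m(s)$ be the posterior mean of $\theta_i$ in state $s$. We call $k$ the depth of the state. Under the assumptions of Section 6, the sequences $(S_{i,k})_k$ are independent Markov chains and each $m(S_{i,k})$ is a martingale.

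A policy that pulls arm $i$ a total of $N_i$ times has expected reward
$$\mathbb E\sum_i\sum_{k<N_i}m(S_{i,k})=\mathbb E\sum_i\theta_iN_i .$$
OPT is the maximum over policies with $T$ pulls. It suffices to consider policies that observe only posterior states.

Fix a depth $n$ and write $M_i=m(S_{i,n})$. In the **frozen problem**, each chain stops changing at depth $n$, so later pulls pay $M_i$. Its value is $\mathrm{OPT}_n$. Pulls beyond depth $n$ reveal nothing. An optimal frozen policy may therefore first *explore*, using pulls up to depth $n$, and then *exploit* the best arm that reached depth $n$.

A **rule** for arm $i$ is a randomized stopping time $\tau_i\le n$ of its chain. Under any policy, the number of pulls of arm $i$, capped at $n$, is a rule, because the other arms act as independent randomization. Define
$$\Phi(w)=\max\Big\{\sum_i\mathbb E\big[(m(S_{i,\tau_i})-w)_+\mathbf 1\{\tau_i\ge1\}\big]:\ \sum_i\mathbb E\tau_i\le T\Big\}.$$
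This function is continuous and nonincreasing. The **scale** $\mu$ is the solution of $\Phi(\mu)=\mu$.

We write $C$ for absolute constants and $C_\epsilon$ for constants depending only on $\epsilon$.

## 4 Proposed Algorithm

Assume that $1/\epsilon\ge10$ is an integer, and set
$$q=\epsilon^{-3},\qquad\delta=\epsilon^{12},\qquad L=3/\delta .$$
A mesh $\zeta$ depending only on $\epsilon$ is fixed below. After that, choose $\gamma>0$ sufficiently small in terms of $\epsilon$, and put $\eta=\gamma^2$ and $n=2\lfloor\eta T/2\rfloor$.

If $T<4/\eta$ or $\mu=0$, any policy meets our guarantee. We exclude these cases, so $\eta T/2\le n\le\eta T$.

> **Algorithm 1: Planning for a finite horizon**
>
> 1. Compute $\mu$. Set $v_0=0$ and $k_0=\lceil2/(\gamma\epsilon)\rceil$.
> 2. While fewer than $k_0$ arms have been screened and an unused arm has $\mathbb E(M_i-v_0)_+>\gamma\mu$, *screen* the first such arm: pull it $n$ times and set $v_0\leftarrow\max(v_0,M_i)$.
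> 3. If $k_0$ arms were screened, pull the best of them $T$ times. Otherwise run Algorithm 2.
> 4. Execute only the first $T$ pulls prescribed above. Spend any unused pulls arbitrarily.

The **residual problem** is the frozen problem with horizon $T$, the unscreened arms, and a fallback that pays $v_0$. The fallback is the best screened arm, or idling if there is none. Let $\mathrm{OPT}'$ be its value and let $u=\max(\mu,v_0)$.

Within the residual problem we divide all means by $u$ and total rewards by $uT$. In these units, when Algorithm 2 is called,
$$v_0\le1,\qquad\mathbb E(M_i-v_0)_+\le\gamma\quad\text{for every remaining arm}.\tag{1}$$

**Levels.** The levels are $v_0,v_0+\epsilon,\dots,B$, where $B=v_0+q\epsilon$. Let $\ell(M)$ be the largest level at most $M$, or $v_0$ if there is none. For a level $v$, define
$$G_v(M)=(\ell(M)-v)_++(M-B)_+,\qquad Y_v(s)=\mathbb E[G_v(M_i)\mid s].$$
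A state of depth less than $n$ is **$v$-quiet** if $Y_v(s)\le\gamma$. Initial states are quiet by (1), and a quiet state stays quiet when $v$ increases. Since $M\le v+\epsilon+G_v(M)$, a $v$-quiet state has $m(s)\le v+2\epsilon$.

**Moves.** A **$v$-move** from a $v$-quiet state pulls the arm once. If the new state is $v$-quiet, the arm stays *open*. Otherwise the move makes *forced pulls* until depth $n$, and the arm is *closed*. The move is a **hit of level $c$** if it closes the arm with $\ell(M_i)=c>v$.

Suppressing $v$ from the notation, let $p_c(s)$ be the probability of a hit of level $c$, and let
$$j(s)=\mathbb E[(M_i-B)_+\mathbf 1\{\text{closed}\}\mid s],\qquad g(s)=j(s)+\sum_{c>v}(c-v)p_c(s).$$
Thus $g(s)=\mathbb E[G_v(M_i)\mathbf 1\{\text{closed}\}\mid s]\le\gamma$. A **silent move** is a move conditioned on not being a hit.

**The tree.** A node $h$ is a nondecreasing sequence of levels starting at $v_0$, with last entry $v(h)$. It is a leaf if $v(h)=B$ or if it has $L+1$ entries. Otherwise it is inner and has one child for each level $c\ge v(h)$. Let $\mathcal H$ be the set of inner nodes.

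A **strategy** is evaluated in the following **tree experiment**.

- The inner nodes are visited in a fixed order, parents first. At $h$, every arm starts in the state in which it ended at the parent, or in its initial state at the root.
- The strategy makes silent $v(h)$-moves on open arms, with fresh randomness. A move from $s$ adds $1/T$, $m(s)/T$, $j(s)$ and $p_c(s)$ to counters $t(h)$, $r(h)$, $j(h)$ and $p_c(h)$.
- Each child $c>v(h)$ with $p_c(h)>0$ receives a **witness**. This is a move at $h$, selected with probability proportional to $p_c(s)$, together with an outcome of that move conditioned on a hit of level $c$.

Decisions at $h$ may use the moves and witnesses on the path to $h$. Let $Z$ be the vector of all counters. Its dimension depends only on $\epsilon$.

**The objective.** Put $g(h)=j(h)+\sum_c(c-v(h))p_c(h)$. For $a\in\{1,2\}$, let $\mathcal B_a$ consist of the nonnegative vectors satisfying, at all inner nodes and along all paths,
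$$t(h)+\epsilon^3g(h)\le2a\delta,\qquad r(h)\le2a\delta(B+1),\qquad\sum_{h\in\text{path}}t(h)\le1+a\epsilon .$$
For a path $h_0,\dots,h_b$ from the root to a leaf, write $t_{\le l}=t(h_0)+\dots+t(h_l)$ and define
$$\Pi=\sum_{l<b}\big[r(h_l)+j(h_l)(1-t_{\le l})_+\big]+v(h_b)(1-t_{\le b-1})_+ .$$
The terms account for exploration, for means above $B$, and for exploitation of the final level.

For $Z\in\mathcal B_2$, the **random path** goes from $h$ to child $c>v(h)$ with probability $p_c(h)$, and to child $v(h)$ otherwise. Let $F(Z)$ be the expectation of $\Pi$ along this path. Under the constraints of $\mathcal B_2$ we have $0\le\Pi\le C\epsilon^{-3}$, and $F$ is $C_\epsilon$-Lipschitz.

Choose $\zeta$ so that for $y\in\mathcal B_1$ and $z\ge0$,
$$\|z-y\|_\infty\le\zeta\quad\Longrightarrow\quad z\in\mathcal B_2\ \text{ and }\ |F(z)-F(y)|\le\epsilon.\tag{2}$$
Let $\mathcal N$ be the set of points of $\mathcal B_1$ whose coordinates are multiples of $\zeta/4$. Let $\mathcal K$ be the set of attainable vectors $\mathbb EZ$. Appendix B describes $\mathcal K$ by linear constraints and realizes each of its points by independent strategies for the individual arms.

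**Execution.** The **live run** of a strategy follows one path and makes unconditioned moves on the real arms. When a move is a hit, the run records it and hands the strategy an independently simulated silent outcome. That arm is simulated from then on. A simulated move is independently declared a hit of level $c$ with probability $p_c(s)$.

After a node with no hit, the run goes to child $v(h)$. After exactly one hit, of level $c$, it goes to child $c$ with that hit as witness. A second hit at the same node aborts the run. We set $\Pi=0$ on any abort.

> **Algorithm 2: Solving the residual problem**
>
> 1. Call $y\in\mathcal N$ *feasible* if some $z\in\mathcal K$ has $\|z-y\|_\infty\le\zeta/2$. Test each $y$ by linear programming.
> 2. Choose a feasible $y^*$ maximizing $F$, and a corresponding $z^*$. Start the live run of the independent strategies realizing $z^*$.
> 3. If the $k$-th move is a real hit of level $B$, pull that arm $(T-k)_+$ more times and finish.
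> 4. Otherwise, also abort if a simulated move was a hit, if more than $\epsilon T/2$ forced pulls have been made, or if the next move would violate a constraint of $\mathcal B_2$.
> 5. On reaching a leaf after $k$ moves, pull the arm that set the current level, or the fallback, $(T-k)_+$ times.

The zero vector is feasible, so step 2 is well defined.

## 5 Error Characterization

We separate four sources of error.

**Definition 1 (Freezing Error).** The loss from ceasing to learn at depth $n$ is $e_1=\mathrm{OPT}-\mathrm{OPT}_n$.

**Definition 2 (Screening Error).** Let $R=Tv_0$ if $k_0$ arms are screened, and $R=\mathrm{OPT}'$ otherwise, in the original units. Then $e_2=\mathrm{OPT}_n-\mathbb ER$.

The last two errors are conditional on a screening outcome for which Algorithm 2 is called. They are measured in the residual units.

**Definition 3 (Relaxation Error).** $e_3=\mathrm{OPT}'-F(y^*)$.

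**Definition 4 (Execution Error).** $e_4$ is $F(y^*)$ minus the expected reward of Algorithm 2 when it runs to completion.

## 6 Assumptions

**Assumption 1.** The arms are independent. Given the hidden parameter of an arm, its observations are independent and identically distributed. Each observation includes a reward in $[0,1]$.

Observations may carry side information. The priors and observation models may differ between arms.

**Assumption 2.** Each arm has finitely many posterior states of depth at most $T$. The input lists these states with their rational transition probabilities and posterior means. We write $N$ for its size.

This is the explicit state-space model of Guha and Munagala (2013). A Bernoulli arm has $O(T^2)$ posterior states, whatever its prior.

## 7 Supporting Lemmas

**Lemma 1.** $e_1\le(4/\eta)\sqrt{\mathrm{OPT}}$.

*Proof Sketch:* Few arms are pulled more than $n/2$ times, and another $n/2$ rewards estimate their means accurately. See Appendix E.1.

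**Lemma 2.** Screening uses at most $\epsilon T$ pulls. In the original units, $\mathbb Ev_0\le2\mu$ and $e_2\le2\epsilon\mu T$.

*Proof Sketch:* Each screened arm raises the expected maximum by more than $\gamma\mu$, so the cap is rarely reached. See Appendix E.2.

**Lemma 3.** $e_3\le C\epsilon$.

*Proof Sketch:* We turn an optimal policy into a strategy by delaying its reaction to each hit until the end of the node. Its counters are then close to $\mathcal K$ with high probability. See Appendix E.3.

**Lemma 4.** Algorithm 2 uses at most $(1+3\epsilon)T$ pulls, and $e_4\le C\epsilon$.

*Proof Sketch:* The counters of independent arms concentrate, and simulated arms contribute little. See Appendix E.4.

## 8 Main Result

**Theorem 1.** Suppose Assumptions 1 and 2 hold. For every $\epsilon\in(0,1)$ there is a randomized policy, using $C_\epsilon N^{O(1)}$ arithmetic operations and random draws in total, whose expected reward in $T$ pulls is at least
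$$(1-\epsilon)\,\mathrm{OPT}-C_\epsilon .$$
The exponent of $N$ is an absolute constant.

**Corollary 1.** For every fixed $\epsilon>0$, the following are achievable in polynomial time:

1. expected reward at least $\mathrm{OPT}-\epsilon T$ on every instance;
2. expected reward at least $(1-\epsilon)\mathrm{OPT}$ on every instance in which some arm has prior mean at least $T^{-1/2}$.

The proof, given in Appendix D, has two stages.

**Bounding the Loss in Terms of the Scale.** Lemmas 2–4 lose $O(\epsilon\mu T)$ in total. The policy prescribes at most $4\epsilon T$ pulls beyond the horizon, and discarding them costs the same order.

**Bounding the Scale in Terms of OPT.** A threshold policy shows that $\mu T\le32\,\mathrm{OPT}$. These losses are therefore multiplicative, and the additive constant comes from freezing.

## 9 Conclusion and Future Work

We have shown that finite-horizon Bayesian bandits can be approximated to within any fixed relative error and an additive constant. The constant is very large, so the result concerns approximability and does not give a practical planner.

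Our guarantee says nothing when OPT is below that constant, and we do not know how to remove it in general. It also remains open whether the running time can be polynomial in $1/\epsilon$, and whether the result extends to Markovian arms without the martingale property.

## Appendix A. Comparison with the Standard Relaxation

The following is a rescaling of the gap example of Guha and Munagala (2013). Take $K=T$ Bernoulli arms, each with mean one with probability $\alpha/T$ and mean zero otherwise, where $\alpha\in(0,1)$ is fixed. Trying fresh arms until one succeeds is optimal, so
$$\mathrm{OPT}=\sum_{t=1}^T\big(1-(1-\alpha/T)^t\big)\le\alpha(T+1)/2,$$
and $\mathrm{OPT}=\Theta(\alpha T)$.

The relaxation may try each arm with probability $1/(1+\alpha)$ and pull each successful arm $T$ times in total. This uses at most $T$ pulls in expectation and earns $\alpha T/(1+\alpha)$. The gap approaches two for small $\alpha$ and large $T$, and an additive constant does not remove it.

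## Appendix B. Convex Formulation

For each arm $i$, inner node $h$ and $v(h)$-quiet state $s$, introduce $x_i(h,s),f_i(h,s)\ge0$. These are the probabilities of moving from $s$ at $h$ and of finishing $h$ in $s$. With $\tilde P_v$ the silent transition kernel and $h^-$ the parent, impose
$$x_i(h,s)+f_i(h,s)=f_i(h^-,s)+\sum_{s'}x_i(h,s')\tilde P_{v(h)}(s\mid s').$$
At the root, $f_i(h^-,\cdot)$ is the indicator of the initial state. Variables for states that are not quiet are zero.

Every strategy satisfies these equations, and $\mathbb EZ$ is linear in $x$. Conversely, let each arm independently move with probability $x_i/(x_i+f_i)$ and otherwise finish the node. Induction on nodes and depths shows that this realizes the given solution. Hence $\mathcal K$ is the linear image of a polytope of size $C_\epsilon N^{O(1)}$. Its support function is a sum of optimal values for individual arms.

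The scale satisfies
$$\mu=\max\frac{\sum_i\mathbb E[m(S_{i,\tau_i})\mathbf 1_{A_i}]}{1+\sum_i\mathbb P(A_i)},$$
where $\sum_i\mathbb E\tau_i\le T$ and $A_i\subseteq\{\tau_i\ge1\}$ is decided when the rule stops. This is a linear-fractional program in the probabilities of pulling, accepting and rejecting at each state. It can therefore be solved in polynomial time.

## Appendix C. Supplementary Lemmas

**Lemma 5.** In the original units, for $a\ge1$:

- (a) If $\sum_i\mathbb E\tau_i\le aT$, then $\sum_i\mathbb E[(m(S_{i,\tau_i})-\mu)_+\mathbf 1\{\tau_i\ge1\}]\le a\mu$.
- (b) Each of the first $aT$ pulls of a frozen policy has expected reward at most $(1+a)\mu$.
- (c) $\mu T\le32\,\mathrm{OPT}$.

*Proof.* For (a), run each rule with probability $1/a$ and use $\Phi(\mu)=\mu$.

For (b), the expected reward of a pull equals the expected posterior mean of the pulled arm just afterwards. That mean is at most $\mu$ plus the sum of $(m-\mu)_+$ over the arms pulled so far. Apply (a).

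For (c), we use the threshold argument from prophet inequalities (Samuel-Cahn, 1984). Take rules attaining $\Phi(\mu)$. Visit the arms in order while at most $T/4$ pulls have been used, running each rule with probability $1/8$. Accept the first arm that stops with $\tau_i\ge1$ and mean above $\mu$, and exploit it. Since $n\le T/4$, at least $T/2$ pulls remain.

The expected exploration time is at most $T/8$, so the limit is exceeded with probability at most $1/2$. If $\alpha$ is the acceptance probability, each arm is reached with probability at least $1/2-\alpha$, independently of its own chain. The expected accepted mean is at least $\alpha\mu+(1/2-\alpha)_+\mu/8\ge\mu/16$. ∎

In the residual units, (a) gives
$$\sum_i\mathbb E[(M_i-1)_+\mathbf 1\{\tau_i=n\}]\le\max\Big\{1,\sum_i\mathbb E\tau_i/T\Big\}.\tag{3}$$

**Lemma 6.** Consider independent finite acyclic decision processes, each of which may be stopped at any time. Suppose their optimal value functions satisfy $0\le V_i\le\beta$. Let $H$ be the sum of their initial values. If a controller interleaves them adaptively and receives payoffs $a_k$, each determined by the state and action, then
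$$\sum_ka_k\le H+X,\qquad\mathbb EX=0,\qquad\mathbb EX^2\le2\beta\Big(H+\mathbb E\sum_k(a_k)_-\Big).$$

*Proof.* Let $V_k$ and $V_k'$ be the values of the selected process before and after step $k$. Let $w_k$ be the conditional mean of $V_k'$, and put $X=\sum_k(V_k'-w_k)$. Let $H'\ge0$ be the sum of the final values. Bellman's inequality gives $a_k\le V_k-w_k$, and
$$\sum_k(V_k-w_k)=H-H'+X .$$
This proves the first claim. Martingale increments are orthogonal, so
$$\mathbb EX^2=\mathbb E\sum_k(V_k'^2-V_k^2)+\mathbb E\sum_k(V_k^2-w_k^2).$$
The first sum telescopes to at most $\beta H'$. Each term of the second is at most $2\beta(V_k-w_k)_+\le2\beta(V_k-w_k+(a_k)_-)$. Taking expectations completes the proof. ∎

**Lemma 7.** Let $\beta=|\mathcal H|\big(\eta(B+2)+2\gamma/\epsilon\big)\le C_\epsilon\gamma$. From any point of the tree experiment, the expected remaining contribution of one arm to the sum of all counters is at most $\beta$. Also, an unconditioned move from $s$ makes forced pulls with probability at most $g(s)/\gamma$, so their expected number is at most $\gamma g(s)T$.

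*Proof.* At one node, an arm adds at most $\eta(B+2)$ to $t+r$.

Fix $v<B$, put $p=\sum_cp_c(s)\le g(s)/\epsilon$, and set $Y_v=0$ on closed arms. Writing $\tilde{\mathbb E}$ for expectation over a silent move,
$$Y_v(s)=g(s)+(1-p)\tilde{\mathbb E}Y_v(s').$$
Since $Y_v(s')\le\gamma\le\epsilon/2$, this gives $\tilde{\mathbb E}Y_v(s')\le Y_v(s)-g(s)/2$. The arm's expected total $g$ at the node is therefore at most $2\gamma$. Now use $j+p\le g/\epsilon$ and sum over nodes.

Forced pulls occur only when the state after the first pull has $Y_v>\gamma$. Thus $g(s)$ is at least $\gamma$ times their probability, and there are at most $\gamma^2T$ of them. ∎

**Lemma 8.** The live run can be coupled with the tree experiment followed by the random path so that, except with probability $48\epsilon^4$, they agree until a leaf is reached or the next move would violate a constraint of $\mathcal B_2$.

*Proof.* Condition on the silent outcomes at a node. In the live run, the moves are hits independently, with probabilities $p_c(s_k)$. Their total $\Lambda$ is at most $4\delta\epsilon^{-4}=4\epsilon^8$.

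There is no hit with probability at least $1-\Lambda$. Move $k$ is the only hit and has level $c$ with probability at least $(1-\Lambda)p_c(s_k)$. The random path and its witness give these outcomes probabilities $1-\Lambda$ and $p_c(s_k)$. The total variation distance is thus at most $\Lambda^2$. Sum over $L=3\epsilon^{-12}$ nodes. ∎

## Appendix D. Proof of Theorem 1

Work in the original units. By Lemma 2, $\mathbb Eu\le3\mu$. By Lemmas 1–4, the expected reward before truncation is at least
$$\mathrm{OPT}-(4/\eta)\sqrt{\mathrm{OPT}}-C\epsilon\mu T .$$
The policy passes depth $n$ only in a final block whose length is fixed when the block begins. Its true and frozen expected rewards are therefore equal, also after truncation.

It prescribes at most $(1+4\epsilon)T\le2T$ pulls. By Lemma 5(b), truncation loses at most $12\epsilon\mu T$. Lemma 5(c) and
$$(4/\eta)\sqrt{\mathrm{OPT}}\le\epsilon\,\mathrm{OPT}+4/(\epsilon\eta^2)$$
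give expected reward at least $(1-C\epsilon)\mathrm{OPT}-C_\epsilon$. Rescale $\epsilon$.

The quantities $Y_v$, $p_c$ and $j$ are computed by backward induction. The remaining work consists of computing $\mu$, screening, solving $|\mathcal N|\le C_\epsilon$ linear programs, and executing the live run. ∎

*Proof of Corollary 1.* Apply the theorem with $\epsilon/2$. In the first case use $\mathrm{OPT}\le T$, and in the second use $\mathrm{OPT}\ge\sqrt T$. The additive constant is absorbed once $T$ exceeds a constant depending on $\epsilon$. For smaller $T$, exact dynamic programming takes time $N^{O(T)}$. ∎

## Appendix E. Proof of Supporting Lemmas

### E.1 Proof of Lemma 1

A frozen policy can imitate an optimal policy by simulating the states beyond depth $n$. If $N_i$ are the optimal policy's pull counts, it follows that
$$e_1\le\mathbb E\sum_i(\theta_i-M_i)(N_i-n)_+\le T\Big(\sum_i\mathbb E[(\theta_i-M_i)^2\mathbf 1\{N_i>n\}]\Big)^{1/2}.$$

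Let $\hat\theta_i$ be the average of rewards $n/2+1,\dots,n$ of arm $i$, sampled in advance. The event $\{N_i>n\}$ is determined by its first $n$ observations and the other arms. Given these data, $M_i$ minimizes the mean squared error. Hence
$$\mathbb E[(\theta_i-M_i)^2\mathbf 1\{N_i>n\}]\le\mathbb E[(\theta_i-\hat\theta_i)^2\mathbf 1\{N_i>n/2\}].$$

Given the hidden parameter, $\hat\theta_i$ is independent of $\{N_i>n/2\}$ and has variance at most $2\theta_i/n$. The right side is therefore at most $4\,\mathbb E[\theta_iN_i]/n^2$. Summing gives $e_1\le(2T/n)\sqrt{\mathrm{OPT}}$, and $n\ge\eta T/2$. ∎

### E.2 Proof of Lemma 2

For small $\gamma$ we have $k_0n\le\epsilon T$. Lemma 5(a) gives $\mathbb Ev_0\le2\mu$. Each screening step raises $v_0$ by more than $\gamma\mu$ in conditional expectation. The expected number of steps is thus at most $2/\gamma$, and the cap is reached with probability at most $\epsilon$.

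Run screening and an optimal frozen policy on the same sampled chains. Whether arm $i$ is screened depends only on the other arms. By the martingale property, the optimal policy's expected reward from screened arms is
$$\sum_i\mathbb E[\mathbf 1\{i\text{ screened}\}M_iN_i]\le\sum_i\mathbb E[\mathbf 1\{i\text{ screened}\}v_0N_i].$$
Conditional on screening, the other arms are independent and have their original laws. Replacing pulls of screened arms by the fallback gives a residual policy. Hence $\mathrm{OPT}_n\le\mathbb E\,\mathrm{OPT}'$.

Finally, Lemma 5(b) applied to the remaining arms gives $\mathrm{OPT}'\le T(v_0+2\mu)$. Reaching the cap loses at most $2\mu T$, which proves the bound on $e_2$. ∎

### E.3 Proof of Lemma 3

Let $\pi$ be a deterministic optimal residual policy that explores for $\sigma T$ pulls, where $\sigma$ is random, and then exploits.

**Step 1: a strategy from $\pi$.** A *record* is a prefix of the chain of each arm. Given a record, replay $\pi$ until it finishes exploring or requests an unrecorded pull.

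At a node, serve each request by a silent move and extend the record. End the node when there is no request or when $t(h)+\epsilon^3g(h)\ge\delta$. The child $v(h)$ inherits the resulting record. For a higher child, replace the outcome of the witness move by its hit outcome and delete the later moves of that arm. That arm is now closed in the record and is never requested again. Make no moves at or below a higher child that has no witness.

A move adds at most $1/T+\gamma\le\delta$ to $t+\epsilon^3g$, so the node constraints of $\mathcal B_1$ hold. Along a path, the inherited records extend one another. At nodes where the level does not rise, the moves serve distinct pulls of $\pi$ on the final record. There are at most $q$ other nodes, each with at most $2\delta T$ moves. Since $2q\delta\le\epsilon^3$, we have $Z\in\mathcal B_1$.

Couple the live run and $\pi$ by using the same real chains. When the live run ends, for any reason, continue from the real record with unconditioned $B$-moves until $\pi$ has no request. Call the whole process the *extended run*. By the same count, it makes at most
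$$(\sigma+\epsilon^3)T\tag{4}$$
moves, including simulated ones.

**Step 2: means above $B$.** Let $J$ be the sum of $j(s)$ over the real moves of the extended run. Let $D$ be the sum of their conditional expected durations, divided by $T$. The live run has total $g$ at most $6\epsilon^{-3}$, and $g=j$ for $B$-moves. Lemma 7 gives
$$D\le1+\epsilon^3+\gamma(6\epsilon^{-3}+J)\le\tfrac32+\gamma J .$$

Apply Lemma 6 to processes whose actions are all admissible unconditioned moves, with payoff $j(s)$ minus the expected duration divided by $T$. An open state has value at most $\mathbb E[(M_i-B)_+\mid s]\le\gamma$. By (3), $H\le1$. Therefore $J\le\frac52+\gamma J+X$.

It follows that $\mathbb EJ\le3$, $\mathbb ED\le2$, $\mathbb EX^2\le6\gamma$ and $J\le3+2X_+$. For every event $E$,
$$\mathbb E[J\mathbf 1_E]\le3\,\mathbb P(E)+\epsilon.\tag{5}$$
Since $\mathbb ED\le2$, (3) also gives
$$\mathbb E\sum_{i\text{ closed}}(M_i-1)_+\le2.\tag{6}$$
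In particular, level $B$ is reached with probability at most $2/(B-1)\le3\epsilon^2$.

**Step 3: the run rarely fails.** Call the live run *bad* if it aborts, or if it reaches a leaf below level $B$ while $\pi$ still has a request. By Lemma 8, it aborts with probability at most $48\epsilon^4$.

At each node, the moves up to and including the first hit are real. Their realized gains $G_v$ telescope over the path to at most the largest closed mean. By (6), their expected total $g$ is at most $3$. The moves after first hits add at most $2q\delta\epsilon^{-3}\le1$.

Suppose a bad run does not abort. Then each of its nodes without a hit ended with $t+\epsilon^3g\ge\delta$, and there are at least $L-q$ such nodes. By (4), its total $g$ is at least $\epsilon^{-3}$. Markov's inequality now gives $\mathbb P(\text{bad})\le C\epsilon^3$.

**Step 4: comparison of rewards.** Every exploration pull of $\pi$ is a first pull or a forced pull of a real move in the extended run. By the martingale property and Lemma 7, the forced pulls of one move have expected reward at most
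$$\eta\,\mathbb E[M_i\mathbf 1\{\text{forced}\}\mid s]\le\eta(B/\gamma+1)g(s).$$
Their total expected reward is at most $C_\epsilon\gamma\le\epsilon$.

Let $M^*$ be the mean that $\pi$ exploits. If move $k$ closes that arm, (4) gives $1-\sigma\le w_k$, where $w_k=\min\{1,1+\epsilon^3-k/T\}$. These weights are deterministic, so in expectation each excess $(M_i-B)_+$ may be replaced by $j(s_k)$. Thus $\mathrm{OPT}'\le\epsilon+\mathbb EW$, where
$$W=R_1+(1-\sigma)\min(M^*,B)+\sum_{k\text{ real}}w_kj(s_k)$$
and $R_1$ is the reward of those pulls of $\pi$ that are first pulls of moves.

Let $\bar t$ be the total of $t$ in the live run. There are three cases.

- *The run is not bad and ends at a level $v<B$.* There is no continuation, $M^*\le v+\epsilon$, and $1-\sigma\le1-\bar t+\epsilon^3$. A move at $h_l$ has $w_k\le(1-t_{\le l})_++\epsilon$. Since $B\epsilon^3\le2\epsilon$, we get $W\le\Pi+3\epsilon+\epsilon J$.
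- *The run ends at level $B$ without aborting.* Suppose the continuation makes $\sigma'T$ moves. Their first pulls earn at most $(B+2\epsilon)\sigma'$, and (4) gives $\sigma'+1-\sigma\le1-\bar t+\epsilon^3$. Hence $W\le\Pi+4\epsilon+J$.
- *The run is bad.* Then $W\le B+1+J$.

Using (5), the probability bounds above, and Lemma 8 with $\Pi\le C\epsilon^{-3}$, we obtain
$$\mathrm{OPT}'\le\mathbb E\Pi+C\epsilon\le\mathbb EF(Z)+C\epsilon.\tag{7}$$

**Step 5: the counters are nearly feasible.** Round $Z$ down coordinatewise to $y(Z)\in\mathcal N$. Fix an infeasible $y\in\mathcal N$. By separation, there is $\lambda$ with $\|\lambda\|_1=1$ such that
$$\lambda\cdot y>H+\zeta/2,\qquad H=\max_{z\in\mathcal K}\lambda\cdot z .$$

View each arm's passage through the tree experiment as a decision process. Its state stores the current node, the arm's current state, and its final states at earlier nodes. Its actions are to move or to pass to the next node. A move pays the inner product of $\lambda$ with its counter increment. The values lie in $[0,\beta]$ by Lemma 7, and the initial values sum to $H$ by Appendix B.

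All coordinates in $\mathcal B_1$ are at most one. Hence $H\le1$, and the negative parts of the payoffs total at most one. Lemma 6 gives $\lambda\cdot Z\le H+X$ with $\mathbb EX^2\le4\beta$.

The event $y(Z)=y$ forces $X\ge\zeta/4$. A union bound gives
$$\mathbb P(y(Z)\text{ is infeasible})\le64|\mathcal N|\beta/\zeta^2\le\epsilon^4,$$
since $\gamma$ was chosen after $\zeta$ and the bound on $|\mathcal N|$. By (2), $\mathbb EF(Z)\le F(y^*)+C\epsilon$. Together with (7), this proves the lemma. ∎

### E.4 Proof of Lemma 4

First pulls and exploitation together use at most $(1+2\epsilon)T$ pulls. There are at most $\epsilon T/2+n\le\epsilon T$ forced pulls. This proves the first claim.

**Concentration.** Consider the tree experiment for the independent strategies, so that $\mathbb EZ=z^*$. Let $Q=\sum_k\xi_k$ be the contribution of one arm to one counter. By Lemma 7,
$$\mathbb EQ^2\le2\,\mathbb E\sum_k\xi_k\sum_{k'\ge k}\xi_{k'}\le2\beta\,\mathbb EQ .$$
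By independence, each counter has variance at most $2\beta$ times its mean. For small $\gamma$, Chebyshev's inequality gives $\|Z-z^*\|_\infty\le\zeta/2$ with probability at least $1-\epsilon^4$. By (2),
$$\mathbb E[F(Z)\mathbf 1\{Z\in\mathcal B_2\}]\ge F(y^*)-C\epsilon.\tag{8}$$

**Aborts.** For the analysis only, let the live run finish its node after a hit of level $B$. These additional moves contribute at most $4\delta(B+1)+4\delta\epsilon^{-3}\le\epsilon$ to $r+j$.

At most $q$ arms are simulated before an abort. Given that a move is a hit, its simulated outcome still has the silent law. By the bound for each node in the proof of Lemma 7, all simulated moves contribute at most $q\beta$ to the counters in expectation. In particular, a simulated hit occurs with probability at most $q\beta$.

The total $g$ is at most $12\epsilon^{-3}$. By Lemma 7 and Markov's inequality, the limit on forced pulls is exceeded with probability at most $24\gamma\epsilon^{-4}$.

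Both probabilities are at most $\epsilon^4$ for small $\gamma$. On $\{Z\in\mathcal B_2\}$ the random path violates no constraint. Lemma 8 and (8) therefore give, for the live run with all its aborts,
$$\mathbb E\Pi\ge F(y^*)-C\epsilon.\tag{9}$$

**Reward.** A real hit of level $B$ at move $k$ immediately earns $(1-k/T)_+\big(B+(M_i-B)_+\big)$. Replace the excess by its conditional expectation before the move. The expected reward of Algorithm 2 is then at least the expectation of
$$\sum_{k\text{ real and executed}}\Big[\frac{m(s_k)}T+\Big(1-\frac kT\Big)_+j(s_k)\Big]+\mathbf 1\{\text{no abort}\}\,v(h_b)(1-t_{\le b-1})_+ .$$

A move at $h_l$ has $k/T\le t_{\le l}$. The displayed quantity is therefore at least $\Pi$ minus the contributions to $r+j$ of the simulated moves and the additional moves. By (9), its expectation is at least
$$F(y^*)-C\epsilon-q\beta-\epsilon .$$
Since $q\beta\le\epsilon^4$, this proves $e_4\le C\epsilon$. ∎
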